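# Task Symmetry and the High-Rate Limits of Bit Allocation for Collaborative Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-stream collaborative intelligence, feature streams are encoded separately and the cloud computes nonlinear tasks from them. Bit allocation for such systems has been based on modeling distortion as a sum of exponentials in the rates. We ask whether any code can beat such a model. We consider i.i.d. features with a continuous positive joint density on a cube, squared error in the task outputs, and continuously differentiable tasks that ignore no part of any stream. For tasks that we call rigid, we find the high-rate distortion-rate surface over all codes and block lengths, including its constant. It is a sum of exponentials after a Slepian–Wolf shift of the rates. For analytic tasks, the resulting total-rate formula holds for every source if and only if the task has no nontrivial local symmetry acting on the streams separately. With two streams and μ such symmetries, counting the identity, the supremum of the saving over sources is exactly log₂ μ bits. For rigid tasks, we obtain the limiting Pareto set and Pareto front for any numbers of streams and tasks. Finally, we show that almost every sufficiently wide network in a natural class with analytic activations is rigid.

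## I. Introduction

Collaborative intelligence (CI) runs the first part of a neural network at the edge and the rest in the cloud [1]. When several feature streams cross the split, they share a bit budget. Ranjbar Alvar and Bajić [2] studied how to divide this budget among separately encoded streams. They modeled each task distortion by a surface

$$\gamma+\sum_{j=1}^N\alpha_j2^{-\beta_jR_j}.\tag{1}$$

With this model they solved the single-task problem, found the Pareto set for two streams, and bounded it for three streams and two tasks. The model was supported by fits to one codec and by analogy with classical distortion-rate functions.

Does a surface like (1) describe what is possible, or only what ordinary codecs achieve? It charges for the error in each stream, as though the cloud had to reconstruct every feature. The cloud, however, needs only the task outputs. For modulo sums [3] and linear functions of Gaussian sources [4], algebraic codes can deliver the output without the inputs, at a lower rate. Every smooth task is nearly linear at fine resolution, so one might expect the same gain for neural networks.

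We show that, for analytic tasks at high rate, such a gain requires an exact symmetry of the task. Throughout, the features are i.i.d. with a continuous positive density on a cube, and distortion is squared error. Tasks are continuously differentiable and *irredundant*, meaning that they ignore no part of any stream. Our contributions are the following.

- Any code that computes a *rigid* task accurately also reveals the features, whatever its rates and block length (Theorem 1).
- For rigid tasks, we determine the high-rate distortion-rate surface over all codes (Theorem 2).
- For analytic tasks, the resulting total-rate formula holds for every source exactly when there is no nontrivial local symmetry. For two streams, the number of symmetries determines the largest possible saving (Theorem 3).
- For any numbers of streams and rigid tasks, we give the limiting Pareto set and front explicitly (Theorem 4).
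- Almost every network with a wide analytic last hidden layer, fed by a skip connection, is irredundant and rigid (Theorem 5).

Section II reviews earlier work, and Section III sets up the problem. Sections IV and V treat single-task and multi-task systems. Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. Related work

Recent rate-distortion analyses of coding for machines, such as [5], concern a single encoder. With separate encoders, the standard achievable region is that of Berger and Tung [6]. Zamir and Berger [7] proved it asymptotically tight when the sources themselves are reconstructed at high resolution. Linder, Zamir and Zeger [8] treated one encoder whose locally quadratic distortion depends on decoder side information. Recent low-distortion work [9] addresses finite alphabets.

The closest work on nonlinear tasks is that of Misra, Goyal and Varshney [10]. They optimized companding scalar quantizers, optionally followed by Slepian–Wolf coding, for a smooth function of correlated sources. Their sensitivity profiles and equivalence-free condition are the precursors of our matrices $G_j$ and of irredundancy. Their optimality statements are restricted to scalar quantizers. The lattice codes of [4] show that a converse over all codes needs a further condition on the task. We know of no earlier such converse for general nonlinear tasks.

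For lossless computation from two finite sources, Han and Kobayashi [11] classified the functions for which Slepian–Wolf coding is always optimal. Kuzuoka and Watanabe [12] gave a counterpart for sources with memory, and bounded the saving for other functions. Theorem 3 is a continuous, lossy analogue of these results, but its criterion is different. The criterion of [11] forbids equal values at two points that differ in both arguments. A scalar task with nonzero partial derivatives violates this along its level curves, yet it generically admits no saving at high rate.

The proofs borrow the box-counting inequality of extremal combinatorics [13], a rank version of correlation rounding [14], and the finite-witness argument for analytic families [15]. The distinction between symmetric and generic functions is in the spirit of Elekes and Rónyai [16].

## III. Preliminaries

### A. Sources and codes

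Logarithms are to base 2, and $h$ denotes differential entropy. There are $N\ge2$ streams. Stream $j$ takes values in a closed cube $\mathcal X_j\subset\mathbb R^{d_j}$ of side one. Put $\mathcal X=\prod_j\mathcal X_j$ and $d=\sum_jd_j$. We write $X_S$ for the streams in a set $S$, and $X_{-j}$ for all streams except $j$.

A *source* is a continuous, strictly positive density $p$ on $\mathcal X$. The feature vectors, or *letters*, $X(1),\dots,X(n)$ are i.i.d. with density $p$.

In a *code* with rates $\mathbf R=(R_1,\dots,R_N)$, encoder $j$ maps its block $X_j^n$ to a message $M_j$ with at most $2^{nR_j}$ values. The decoder sees $M=(M_1,\dots,M_N)$. The block length and the measurable encoders and decoder are arbitrary. The total rate is $R_\Sigma=\sum_jR_j$.

### B. Task distortion

A *task* is a map $F$ into a Euclidean space that is continuously differentiable near $\mathcal X$. It is *analytic* if it is real-analytic near $\mathcal X$. If the decoder outputs $\hat F(1),\dots,\hat F(n)$, the distortion is

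$$\frac1n\sum_{t=1}^n\mathbb E\,|F(X(t))-\hat F(t)|^2.$$

Let $D^*(\mathbf R)$ be the infimum of the distortion at rates $\mathbf R$. Let $R^*(D)$ be the infimum of $R_\Sigma$ over codes with distortion at most $D$. Write $J_j=\partial F/\partial x_j$.

**Definition 1.** A task is *irredundant* if the following hold for every stream $j$.

- If $x_j\ne x_j'$, then $F(x_j,\cdot)$ and $F(x_j',\cdot)$ are different functions.
- For every $x_j$ and every $v\ne0$, the function $J_j(x_j,\cdot)v$ is not identically zero.

By compactness, an irredundant task satisfies, for some $c>0$,

$$\int|F(x_j,y)-F(x_j',y)|^2\,dy\ge c\,|x_j-x_j'|^2.\tag{2}$$

### C. Distortion-rate model

For an irredundant task, the matrices

$$G_j(x_j)=\mathbb E\,[J_j(X)^{\mathsf T}J_j(X)\mid X_j=x_j]$$

are continuous and positive definite. Define

$$\log g_j=\frac1{d_j}\mathbb E\log\det G_j(X_j),\qquad g=\prod_jg_j^{d_j/d},\qquad\alpha_j=\frac{d_jg_j}{2\pi e}.$$

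Let $\mathcal B$ be the Slepian–Wolf polyhedron

$$\mathcal B=\Big\{b\in\mathbb R^N:\ \sum_{j\in S}b_j\ge h(X_S\mid X_{S^c})\ \text{ for all nonempty }S\Big\}.$$

Let $\mathcal B_0$ be its face $\sum_jb_j=h(X)$, which is nonempty by the chain rule. Our model is

$$\Phi(\mathbf R)=\min_{b\in\mathcal B}\ \sum_{j=1}^N\alpha_j\,2^{-2(R_j-b_j)/d_j}.\tag{3}$$

For independent streams the minimizer is $b_j=h(X_j)$, and (3) has exactly the form (1).

Put $\rho(R_\Sigma)=\frac d{2\pi e}2^{-2(R_\Sigma-h(X))/d}$. The weighted arithmetic-geometric mean inequality gives

$$\Phi(\mathbf R)\ge g\,\rho(R_\Sigma).\tag{4}$$

Equality holds if and only if, for some $b\in\mathcal B_0$,

$$R_j=b_j+\frac{d_j}d\big(R_\Sigma-h(X)\big)+\frac{d_j}2\log\frac{g_j}g\quad\text{for all }j.\tag{5}$$

The total rate predicted by the model is therefore

$$R_0(D)=h(X)+\frac d2\log\frac{d\,g}{2\pi eD}.\tag{6}$$

### D. Classification of tasks

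An *$m$-grid* $\mathbf x$ consists of $m$ points $x_j^1,\dots,x_j^m\in\mathcal X_j$ for each stream. For $\mathbf a\in\{1,\dots,m\}^N$, put $x^{\mathbf a}=(x_1^{a_1},\dots,x_N^{a_N})$. The *table* of the grid is the array of values $F(x^{\mathbf a})$. Grids $\mathbf x$ and $\mathbf y$ are *separated* if there is a stream $j$ with $x_j^a\ne y_j^a$ for every $a$.

**Definition 2.** The *multiplicity* $\mu(F)$ is the least integer $\mu\ge1$ with the following property. For some $m$, the $m$-grids that belong to a family of $\mu+1$ pairwise separated grids with a common table form a Lebesgue null set. If there is no such integer, then $\mu(F)=\infty$. The task is *rigid* if $\mu(F)=1$.

In particular, a task is rigid if almost every grid of some fixed size can be identified from its table.

**Definition 3.** A *local symmetry* on an open box $O=\prod_jO_j\subset\mathcal X$ is a map $\phi(x)=(\phi_1(x_1),\dots,\phi_N(x_N))$, with each $\phi_j:O_j\to\mathcal X_j$ analytic, such that $F\circ\phi=F$ on $O$.

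The identity is always a local symmetry. The task $x_1-x_2$ has infinitely many others, namely the common translations that lattice codes exploit.

## IV. Multi-stream single-task systems

We first determine how much the cloud must learn about the features.

**Theorem 1.** Fix a source and a task with $\mu=\mu(F)<\infty$. Partition $\mathcal X$ into finitely many boxes, and let $C(t)$ be the box containing $X(t)$. For every $\gamma>0$ there is $\delta_0>0$ such that every code with distortion at most $\delta_0$, of any rates and block length, satisfies

$$\frac1n\sum_{t=1}^nH(C(t)\mid M)\le\log\mu+\gamma.$$

*Proof.* See Appendix A.

For a rigid task, the features can thus be recovered from the messages with vanishing error. Separate encoders cannot deliver the task while hiding the features.

The idea is as follows. Confusion between distant feature vectors under a correlated source persists under independent streams, with probability at least $2^{-O(n)}$. Independence then forces whole grids to be confused at a positive fraction of the letters. For a rigid task, the probability of this decays faster than any fixed exponential as the distortion tends to zero.

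**Theorem 2.** Fix a source and an irredundant task $F$.

(a) If $F$ is rigid, then

$$D^*(\mathbf R)=(1+o(1))\,\Phi(\mathbf R)\quad\text{as }\min_jR_j\to\infty.$$

(b) In general, as $D\to0$,

$$R_0(D)-\log\mu(F)-o(1)\le R^*(D)\le R_0(D)+o(1).$$

*Proof.* See Appendix B.

For rigid tasks, Berger–Tung coding is therefore asymptotically optimal, and (5) gives asymptotically optimal allocations. The next theorem shows that rigidity is exactly the right condition for analytic tasks. Define the largest saving over the model by

$$\Gamma(F)=\sup_p\ \limsup_{D\to0}\big(R_0(D)-R^*(D)\big),$$

where the supremum is over all sources.

**Theorem 3.** Let $F$ be analytic and irredundant, and let $\mu=\mu(F)$.

(a) The multiplicity $\mu$ is the supremum, over open boxes, of the number of local symmetries on the box.

(b) If $N=2$, then $\Gamma(F)=\log\mu$.

(c) For any $N$, if $\mu\ge2$, then

$$\max\Big\{1,\ \frac1N\log\frac\mu{N!}\Big\}\le\Gamma(F)\le\log\mu.$$

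Consequently, $R^*(D)=R_0(D)+o(1)$ holds for every source if and only if every local symmetry is the identity. The saving is bounded over sources if and only if $\mu$ is finite.

*Proof.* See Appendix C.

## V. Multi-stream multi-task systems

Now let one code serve tasks $f_1,\dots,f_k$, each irredundant and rigid, with distortions $D_1,\dots,D_k$. For $w$ in the probability simplex, $\sum_iw_iD_i$ is the distortion of the task $F_w=(\sqrt{w_i}f_i)_{i\le k}$. This task is again irredundant and rigid.

Let $G_{ij}$ be the matrices of $f_i$. Those of $F_w$ are $G_{wj}=\sum_iw_iG_{ij}$. Denote the constants of $F_w$ by $g_j(w)$ and $g(w)$. The function $g$ is smooth near the simplex and homogeneous of degree one, with

$$\partial_ig(w)=\frac{g(w)}d\sum_j\mathbb E\operatorname{tr}\big(G_{wj}^{-1}G_{ij}\big).\tag{7}$$

Normalize rates and distortions by

$$\bar R_j=R_j-\frac{d_j}d\big(R_\Sigma-h(X)\big),\qquad\bar D_i=\frac{D_i}{\rho(R_\Sigma)}.$$

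**Definition 4.** A pair $(\bar{\mathbf R},\bar{\mathbf D})\in\mathbb R^N\times\mathbb R^k$ is *attainable* if it is the limit of these quantities along codes with $R_\Sigma\to\infty$. It is *Pareto-optimal* if, in addition, no attainable pair has $\bar{\mathbf D}'\le\bar{\mathbf D}$ with $\bar{\mathbf D}'\ne\bar{\mathbf D}$.

**Theorem 4.** For any source, any $N\ge2$, and any $k$ irredundant rigid tasks, the Pareto-optimal pairs are exactly

$$\bar R_j=b_j+\frac{d_j}2\log\frac{g_j(w)}{g(w)},\qquad\bar{\mathbf D}=\nabla g(w),\tag{8}$$

where $w$ ranges over the closed simplex and $b$ over $\mathcal B_0$.

*Proof.* See Appendix D.

### A. Two streams

The Pareto set is a segment. It is the segment traced by the weights, lengthened by $I(X_1;X_2)$.

Unlike in the fixed-codec model of [2], its ends need not be single-task optima. Take the uniform source on $[0,1]^2$, with $f_1=(e^{x_1},x_2)$ and $f_2=(e^{1-x_1},x_2)$. Both tasks are injective, hence rigid. Each alone has $g_1=e$ and $g_2=1$, so they prefer the same allocation. Equal weights give $g_2=1$ and

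$$g_1=e\cdot\exp\mathbb E\ln\cosh(2X_1-1)>e,$$

so the compromise gives more bits to stream 1 than either task would.

### B. Three streams and two tasks

The Pareto set is the Minkowski sum of the curve traced by $w$ and the polygon $\mathcal B_0$. For independent streams, the polygon reduces to a point.

## VI. Examples

### A. Polynomial tasks

Let $F(x,y)=x^2+xy$, which is irredundant. Take a 2-grid with $x^1\ne x^2$, $y^1\ne y^2$ and $x^1x^2\ne0$. Suppose that $(u^a),(v^b)$ has the same table.

Subtracting columns gives $u^a=sx^a$ for some $s\neq0$. It follows that $x^a+y^b=s^2x^a+sv^b$. Subtracting rows gives $s=\pm1$, and then $v^b=sy^b$.

On $[1,2]^2$ only $s=1$ is possible, so the task is rigid. For every source,

$$R^*(D)=h(X,Y)+\tfrac12\mathbb E\log\mathbb E[(2X+Y)^2|X]+\tfrac12\mathbb E\log\mathbb E[X^2|Y]+\log\frac1{\pi eD}+o(1).$$

On $[-\frac12,\frac12]^2$ the same polynomial has $\mu=2$, so $\Gamma=1$ bit. The task $xy$ on $[1,2]^2$ has the symmetries $(sx,y/s)$, so $\Gamma=\infty$.

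### B. Neural networks

Let $\psi:\mathbb R\to\mathbb R$ be real-analytic and not a polynomial, such as tanh, softplus or GELU. Let $F_0$ and $\Psi$ be fixed $C^\infty$ maps near $\mathcal X$, with $F_0$ scalar. The map $\Psi$ represents the earlier cloud layers. We assume that $\Psi(x)$ includes $x$ among its components, as with a concatenating skip connection. Taking $\Psi(x)=x$ gives a single hidden layer.

**Theorem 5.** Let $m$ be the least integer with $m^{N-1}>2d$, and let $W\ge2md+2$. For Lebesgue-almost all weights $(\theta_l,v_l,c_l)_{l\le W}$, the task

$$F(x)=F_0(x)+\sum_{l=1}^W\theta_l\,\psi\big(v_l\cdot\Psi(x)+c_l\big)$$

is irredundant and rigid. So is any vector-valued task that has $F$ as a component.

*Proof.* See Appendix E.

Since $F_0$ may be linear and the $\theta_l$ arbitrarily small, the limiting gain of algebraic codes disappears under arbitrarily small perturbations of a linear task.

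## VII. Conclusion

For irredundant rigid tasks, the exponential model with a Slepian–Wolf shift is the high-rate limit of all codes. Among analytic irredundant tasks, its total rate can be beaten for some source exactly when the task has a nontrivial local symmetry.

The results are asymptotic, and the distortion at which they take effect depends on the task and the source. They do not cover ReLU networks, distortions based on classification accuracy, or streams that are functions of one another, such as the nested tensors in the experiments of [2]. The exact value of $\Gamma$ for $N\ge3$ and $2<\mu<\infty$ remains open.

## Appendix A: Proof of Theorem 1

Choose $\kappa$ with $\kappa^{-1}\le p\le\kappa$, and take $m$ from Definition 2. Let $X^{(0)}=X^n$ and $X^{(1)},\dots,X^{(\mu)}$ be conditionally i.i.d. blocks given $M$. Let $Z_j$ collect stream $j$ of all these blocks, and let $P$ be the law of $(Z_1,\dots,Z_N)$.

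**Change of measure.** Let $Q$ be the law obtained from the same encoders when $p\equiv1$. Under $Q$, the $Z_j$ are independent and $X^{(0)}$ is uniform.

On tuples with common message $u$, the density of $P$ is $\prod_sp^n(x^{(s)})/P(M=u)^\mu$. The density of $Q$ is $1/Q(M=u)^\mu$. Since $P(M=u)\ge\kappa^{-n}Q(M=u)$,

$$P\le\kappa^{(2\mu+1)n}Q.\tag{9}$$

**Bad letters.** Fix $\epsilon,\zeta\in(0,1)$ and a map $\iota$ that assigns a stream to each pair $\{s,s'\}\subset\{0,\dots,\mu\}$. Given $\eta>0$, call letter $t$ *bad* if both of the following hold.

- $|F(X^{(s)}(t))-F(X^{(0)}(t))|\le\eta$ for all $s$.
- For each pair, $X^{(s)}(t)$ and $X^{(s')}(t)$ are at least $\epsilon$ apart in stream $\iota(s,s')$.

Let $\mathcal A(\eta)$ be the set of $m$-grids $\mathbf x^{(0)}$ that extend to a family $\mathbf x^{(0)},\dots,\mathbf x^{(\mu)}$ satisfying these two conditions at every index $\mathbf a$. These sets are compact. As $\eta\downarrow0$ they decrease to $\mathcal A(0)$, which is null by Definition 2.

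Put $\theta=\zeta/(2\kappa^{2\mu+1})$, and choose $\eta>0$ with

$$\operatorname{vol}\mathcal A(\eta)<\theta^{m^N/\zeta}.\tag{10}$$

This choice does not depend on the code. We claim that the expected fraction of bad letters under $P$ is less than $2\zeta$.

Otherwise, with probability at least $\zeta$, at least $\zeta n$ letters are bad. Hence there is a fixed set $I$ with $|I|\ge\zeta n$ such that the event $E$ that all letters in $I$ are bad has $P(E)\ge\zeta2^{-n}$. By (9), $Q(E)\ge\theta^n$.

Draw $m$ copies $Z_j^1,\dots,Z_j^m$ of each $Z_j$ under $Q$, all independently. By Jensen's inequality, replacing one stream by $m$ copies turns an event of probability $q$ into one of probability at least $q^m$. Doing this for each stream gives

$$\Pr\big[(Z_1^{a_1},\dots,Z_N^{a_N})\in E\text{ for all }\mathbf a\big]\ge\theta^{nm^N}.$$

On this event, for every $t\in I$, the grid formed from letter $t$ of the zeroth blocks lies in $\mathcal A(\eta)$. These $|I|$ grids are independent and uniform. Thus $(\operatorname{vol}\mathcal A(\eta))^{\zeta n}\ge\theta^{nm^N}$, which contradicts (10). The claim follows.

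**Entropy.** Let $T$ be an independent uniform letter index. A code with distortion $D$ satisfies $\mathbb E|F(X^{(s)}(T))-F(X^{(0)}(T))|^2\le2D$. So the probability that every pair of the $\mu+1$ points at letter $T$ is $\epsilon$ apart in some stream is at most

$$2\zeta N^{\binom{\mu+1}2}+2\mu D/\eta^2,$$

where $\eta$ is the smallest of the values chosen for the different maps $\iota$.

Each point has density $p$, so it lies within $\epsilon$ of the boundary of its box with probability $O(\epsilon)$. Let $D$, then $\zeta$, then $\epsilon$ tend to zero. The probability that the points occupy $\mu+1$ different boxes then tends to zero, uniformly over codes.

Let $p_*$ be the $(\mu+1)$-th largest conditional probability of $C(T)$ given $(M,T)$, or zero if there are fewer boxes. The probability just bounded is at least $\mathbb Ep_*^{\mu+1}$, so $p_*\to0$ in probability. Since there are finitely many boxes, $H(C(T)\mid M,T)\le\log\mu+o(1)$. ∎

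## Appendix B: Proof of Theorem 2

### 1) Achievability

We use the Berger–Tung theorem [6] in the following form. Let $U_j$ be obtained from $X_j$ by independent channels, with $I(X;U)<\infty$. Suppose that

$$\sum_{j\in S}R_j>I(X_S;U_S\mid U_{S^c})\quad\text{for all nonempty }S.$$

Take finitely many bounded measurable functions $\varrho_i(x,u)$, continuous in $u$. Then there are codes with rates $\mathbf R$ and arbitrarily large block length whose decoders output $u(1),\dots,u(n)$ with each $\frac1n\sum_t\mathbb E\varrho_i(X(t),u(t))$ arbitrarily close to $\mathbb E\varrho_i(X,U)$. The total rate can be taken arbitrarily close to $I(X;U)$. This version follows from the finite-alphabet theorem by quantizing first $U_j$ and then $X_j$.

For continuous positive definite matrices $K_j(x_j)$ and independent standard Gaussian vectors $\xi_j$, set

$$U_j=X_j+\sigma_jK_j(X_j)^{-1/2}\xi_j,\qquad\max_j\sigma_j\to0.\tag{11}$$

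Substitute $x_j=u_j-\sigma_jz_j$ in the integral for the density of $U_S$. This shows that the density converges almost everywhere to that of $X_S$, and is dominated by a fixed function with Gaussian tails. Hence $h(U_S)\to h(X_S)$, and

$$I(X_S;U_S|U_{S^c})=h(X_S|X_{S^c})-\sum_{j\in S}\Big[\frac{d_j}2\log(2\pi e\sigma_j^2)-\frac12\mathbb E\log\det K_j\Big]+o(1).\tag{12}$$

This argument needs only a bounded, almost everywhere continuous density on $\mathcal X$.

Let $\Pi$ be the projection onto $\mathcal X$. For any task $f$ with matrices $G_j^f$, linearization and dominated convergence give

$$\mathbb E|f(X)-f(\Pi U)|^2=\sum_j\sigma_j^2\,\mathbb E\operatorname{tr}(K_j^{-1}G_j^f)+o(\max_j\sigma_j^2).\tag{13}$$

Now take $K_j=G_j$, a minimizer $b$ in (3), a constant $\gamma>0$, and

$$\sigma_j^2=\frac{g_j}{2\pi e}\,2^{-2(R_j-b_j-\gamma)/d_j}.$$

As $\min_jR_j\to\infty$, we have $\Phi(\mathbf R)\to0$, so every $\sigma_j\to0$. By (12), the rate conditions eventually hold. By (13), the distortion is at most $(2^{2\gamma}+o(1))\Phi(\mathbf R)$.

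Letting $\gamma\to0$ proves the upper bound in (a), without using rigidity. The allocation (5) then gives the upper bound in (b).

### 2) Converse

Assume $\mu=\mu(F)<\infty$, since otherwise there is nothing to prove. Take any sequence of codes with distortion at most $\delta^2$, where $\delta\to0$. We construct numbers $\eta_j$ such that

$$\sum_{j\in S}(R_j+\eta_j)\ge h(X_S\mid X_{S^c})-\log\mu-o(1)\quad\text{for all nonempty }S,\tag{14}$$

$$\sum_j\alpha_j2^{2\eta_j/d_j}\le(1+o(1))\,\delta^2.\tag{15}$$

These inequalities finish the proof. If $\mu=1$, then (14) gives a point of $\mathcal B$ with $b_j=R_j+\eta_j+o(1)$. So (15) gives $\Phi(\mathbf R)\le(1+o(1))\delta^2$. This excludes $\delta^2=(1-\gamma)\Phi(\mathbf R)$ for any fixed $\gamma>0$, and proves (a).

For (b), the arithmetic-geometric mean inequality turns (15) into

$$\sum_j\eta_j\le\frac d2\log\frac{2\pi e\delta^2}{d\,g}+o(1).$$

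Combine this with (14) for the set of all streams.

**Step 1: the rate bound.** Partition each $\mathcal X_j$ into equal cubes, with index $C_j$. By Theorem 1, we can let the mesh tend to zero so slowly that $H(C^n|M)/n\le\log\mu+o(1)$. Let $\epsilon\to0$ be the largest oscillation of $\log p$ on a product of these cubes.

Put $\tilde M_j=(M_j,C_j^n)$. Let $A_j$ be the set of blocks of stream $j$ that produce the observed value of $\tilde M_j$. Define

$$\eta_j=\tfrac1n\mathbb E\log\operatorname{vol}A_j.$$

Given $\tilde M_S$ and $X^n_{S^c}$, the block $X_S^n$ has a density on $\prod_{j\in S}A_j$ that varies by a factor of at most $2^{\epsilon n}$. Therefore

$$\sum_{j\in S}\eta_j-\epsilon\le\frac1nh(X_S^n\mid\tilde M_S,X_{S^c}^n)\le\sum_{j\in S}\eta_j.\tag{16}$$

Also,

$$n\sum_{j\in S}R_j+H(C^n|M)\ge H(\tilde M_S|X^n_{S^c})=nh(X_S|X_{S^c})-h(X_S^n|\tilde M_S,X^n_{S^c}).$$

Together these give (14).

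**Step 2: nearly independent errors.** Let $T$ be an independent uniform letter index, and write $X=X(T)$. Set

$$U_j=\big(T,\tilde M_j,(X_j(t))_{t<T}\big),\qquad V_j=\big(U_j,(X_{-j}(t))_{t\ne T}\big).$$

The chain rule and (16) give

$$h(X_j|U_j)=\tfrac1nh(X_j^n|\tilde M_j)\le\eta_j,\qquad h(X|U)\ge\sum_j\eta_j-\epsilon,$$

$$h(X_j|V_j)\ge h(X_j|V_j,X_{-j})\ge\eta_j-\epsilon.\tag{17}$$

Let $\nu=P_{X|U}$, $\nu_j=P_{X_j|U_j}$ and $\nu_j'=P_{X_j|V_j}$. It follows that

$$\mathbb E\,\mathrm{KL}\Big(\nu\,\Big\|\bigotimes_j\nu_j\Big)\le\epsilon,\qquad\mathbb E\,\mathrm{KL}(\nu_j'\|\nu_j)\le\epsilon.\tag{18}$$

Given $(T,X^n)$, draw $X''$ from $\nu$ and $X_j'$ from $\nu_j'$. Put

$$\Delta=\frac{X-X''}{\sqrt2\,\delta},\qquad\Delta_j'=\frac{X_j-X_j'}{\sqrt2\,\delta}.$$

By (18) and Pinsker's inequality, the laws of $(X,\Delta_j)$ and $(X,\Delta_j')$ differ by $o(1)$ in total variation.

**Step 3: tightness.** Since the letters are independent, $V_j-X_j-X_{-j}$ is a Markov chain. The decoder output at letter $T$ is a function $\hat F(V_j,X_{-j})$, and $p(y|x_j)\ge\kappa^{-2}$. By (2),

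$$\delta^2\ge\kappa^{-2}\int\mathbb E|F(X_j,y)-\hat F(V_j,y)|^2dy\ge\frac c{2\kappa^2}\,\mathbb E|X_j-X_j'|^2.$$

Thus $\mathbb E|\Delta_j'|^2\le\kappa^2/c$, and $(X,\Delta)$ is tight.

It suffices to prove (15) along a subsequence on which $(X,\Delta)$ converges in law to some $(X,\Delta^\infty)$. Then $(X,\Delta_j')$ converges in law to $(X,\Delta_j^\infty)$, and $\Delta^\infty$ has finite second moment.

**Step 4: distortions add.** The limit has three properties.

First, $\mathbb E|F(X)-F(X'')|^2\le2\delta^2$, and $X,X''$ lie in the same small cube. Linearization and Fatou's lemma give

$$\mathbb E\Big|\sum_jJ_j(X)\Delta_j^\infty\Big|^2\le1.$$

Second, the law of $(X,\Delta^\infty)$ is unchanged when the sign of any one $\Delta_j^\infty$ is flipped. Indeed, by (18) we may draw both $X$ and $X''$ from $\bigotimes_j\nu_j$, at a cost of $o(1)$ in total variation. Exchanging $X_j$ and $X_j''$ then preserves the law, flips $\Delta_j$, and moves $X$ by $o(1)$.

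Third, $\Delta_j^\infty-X_j-X_{-j}$ is a Markov chain. This holds for $\Delta_j'$, and it passes to the limit because $p(y|x_j)$ is continuous.

The second property removes the cross terms from the first. The third then gives

$$\sum_js_j\le1,\qquad s_j=\mathbb E\big[(\Delta_j^\infty)^{\mathsf T}G_j(X_j)\Delta_j^\infty\big].\tag{19}$$

**Step 5: entropy.** Given $V_j$, the vectors $X_j$ and $X_j'$ are i.i.d. The entropy power inequality [17] gives $h(X_j-X_j'|V_j)\ge h(X_j|V_j)+d_j/2$.

Let $o_j$ be the center of the cube containing $X_j$, which is a function of $V_j$. Put $\Theta_j=G_j(o_j)^{1/2}\Delta_j'$. By (17),

$$h(\Theta_j)\ge h(\Theta_j|V_j)\ge\eta_j-d_j\log\delta+\frac{d_j}2\log g_j-o(1).$$

The vectors $\Theta_j$ have bounded second moments and converge in law to a vector with second moment $s_j$. Differential entropy is upper semicontinuous under such convergence. To see this, write it as a constant, plus a multiple of $\mathbb E\|\Theta_j\|_1$, minus the relative entropy with respect to a Laplace law. The moment converges, and relative entropy is lower semicontinuous.

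The Gaussian maximum-entropy bound now gives

$$\limsup h(\Theta_j)\le\frac{d_j}2\log\frac{2\pi es_j}{d_j}.$$

Hence $\limsup\alpha_j2^{2\eta_j/d_j}/\delta^2\le s_j$. Summing and using (19) proves (15). ∎

## Appendix C: Proof of Theorem 3

### 1) Multiplicity counts symmetries

Suppose a box carries $r$ distinct local symmetries, including the identity. By analyticity, we can shrink it so that, in each stream, any two of them coincide or have disjoint images. They then map every grid in the box to $r$ pairwise separated grids with a common table. Hence $\mu\ge r$.

Conversely, let $2\le r\le\mu$ be an integer, and put $m=4r^2d^2$. Consider the $r$-tuples of pairwise separated $m$-grids with a common table. Their first members form a set of positive measure. This remains true for some fixed choice of the separating stream for each pair.

The resulting set of tuples is semianalytic, so it is a countable union of analytic manifolds [18]. By Sard's theorem, the projection onto the first grid is a submersion at some point of one of these manifolds. So on some open set $\Omega$ of grids, the other $r-1$ grids can be chosen as analytic functions of the first.

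Let $z_j^a:\Omega\to\mathbb R^{rd_j}$ list point $(j,a)$ of all $r$ grids. Its first part is the coordinate $x_j^a$. Shrink $\Omega$ so that the differential of every collection $A$ of these scalar functions has constant rank $\operatorname{rk}(A)$. Write $\operatorname{rk}(A|B)=\operatorname{rk}(A\cup B)-\operatorname{rk}(B)$. This quantity obeys the chain rule, is subadditive in $A$, and is nonincreasing in $B$.

For a collection $B$, define

$$\operatorname{av}(B)=\frac1m\sum_{j,a}\operatorname{rk}(z_j^a|B)\in[0,rd].$$

Let $\mathbf a$ be uniform, and put $z^{\mathbf a}=(z_1^{a_1},\dots,z_N^{a_N})$. The *defect*

$$\sum_j\operatorname{rk}(z_j^{a_j}|B)-\operatorname{rk}(z^{\mathbf a}|B)$$

is a nonnegative integer. Expand its last term by the chain rule. Since $a_j$ is independent of the earlier indices, the expected defect is at most $\operatorname{av}(B)-\mathbb E\operatorname{av}(B\cup z^{\mathbf a})$.

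Start with $B$ empty. While the expected defect is at least $1/2$, add some $z^{\mathbf a}$ that lowers $\operatorname{av}$ by at least $1/2$. This stops within $2rd$ steps, with $\operatorname{rk}(B)\le2r^2d^2$. The defect is then zero with probability greater than $1/2$.

The $x_j^a$ are coordinates on $\Omega$, so

$$\sum_{j,a}\big(d_j-\operatorname{rk}(x_j^a|B)\big)\le\operatorname{rk}(B)\le m/2.$$

Hence some $\mathbf a$ has zero defect and satisfies $\operatorname{rk}(x_j^{a_j}|B)=d_j$ for all $j$.

Restrict to a level manifold of $B$. By the constant rank theorem, $z_j^{a_j}$ maps it locally onto a manifold $\mathcal Z_j$. Zero defect means that $z^{\mathbf a}$ is a submersion into $\prod_j\mathcal Z_j$, so its image contains a product of open sets.

The other rank condition says that each $\mathcal Z_j$ projects submersively onto $x_j$. Choose analytic local sections

$$x_j\mapsto(x_j,\phi_j^2(x_j),\dots,\phi_j^r(x_j)).$$

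Equality of the tables gives $F\circ\phi^s=F$ on a box. Separation shows that the identity and $\phi^2,\dots,\phi^r$ are distinct. This proves (a).

### 2) Choosing symmetries

The upper bounds on $\Gamma$ follow from Theorem 2(b). We turn to the lower bounds.

Every component $\phi_j$ of a local symmetry is a local diffeomorphism. Indeed, $d\phi_j(x_j)v=0$ implies $J_j(x_j,y)v=0$ for an open set of $y$, and hence for all $y$. Irredundancy then forces $v=0$.

Call a family of distinct symmetries on a box a *sunflower* if, in each stream, its components are all equal or all distinct. Any two distinct symmetries form a sunflower. By the Erdős–Rado lemma [19], more than $N!(r-1)^N$ symmetries contain a sunflower of size $r$.

For $N=2$, every family is a sunflower. For if $\phi_1=\phi_1'$, then $F(\cdot,\phi_2(x_2))$ and $F(\cdot,\phi_2'(x_2))$ agree on an open set, hence everywhere, and so $\phi_2=\phi_2'$. The same holds with the streams exchanged.

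It therefore suffices to show that a sunflower $\phi^1,\dots,\phi^r$ with $r\ge2$ gives $\Gamma\ge\log r$.

Compose with the inverse of $\phi^1$ and shrink to a closed box $O$. We may then assume that $\phi^1$ is the identity and that each $\phi_j^s$ is a diffeomorphism near $O_j$. For $j$ in a nonempty set $\mathcal J$, the images $\phi_j^s(O_j)$ are disjoint. For $j\notin\mathcal J$, every $\phi_j^s$ is the identity. By analyticity, $F\circ\phi^s=F$ continues to hold when the streams outside $\mathcal J$ range over their whole cubes.

### 3) The source

Let $q=\prod_jq_j$ be a continuous density supported in the interior of $O$, and let $q^s$ be its image under $\phi^s$. For $0<\tau<1$, use the source

$$p_\tau=\tau+\frac{1-\tau}r\sum_sq^s.$$

Define

$$K_j(x_j)=\int(J_j^{\mathsf T}J_j)(x_j,y)\,q_{-j}(y)\,dy,\qquad\Lambda=h(q)+\frac12\sum_j\mathbb E_q\log\det K_j.$$

Analyticity and irredundancy make $K_j$ positive definite on all of $\mathcal X_j$. The same holds with $q^s$ or the uniform density in place of $q$. The matrices $G_j$ of $p_\tau$ are convex combinations of these, so their eigenvalues are bounded above and away from zero, uniformly in $\tau$.

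The $q^s$ have disjoint supports, so as $\tau\to0$,

$$h(p_\tau)\to\log r+h(q)+\frac1r\sum_{s,j}\mathbb E_q\log|\det d\phi_j^s|.$$

Where $q_j(x_j)>0$, differentiating $F\circ\phi^s=F$ gives

$$G_j(\phi_j^s(x_j))\to(d\phi_j^s)^{-\mathsf T}K_j(x_j)(d\phi_j^s)^{-1}.$$

The Jacobian terms cancel in (6). Writing $o_\tau(1)$ for a term that is independent of $D$ and vanishes with $\tau$, we obtain

$$R_0(D)=\Lambda+\log r+\frac d2\log\frac d{2\pi eD}+o_\tau(1).\tag{20}$$

### 4) The code

Set $L_j=s$ if $j\in\mathcal J$ and $X_j\in\phi_j^s(O_j)$. Otherwise set $L_j=1$. Fold the stream to $\tilde X_j=(\phi_j^{L_j})^{-1}(X_j)$, with $\phi_j^1$ the identity on $\mathcal X_j$. If the labels in $\mathcal J$ agree, then $F(X)=F(\tilde X)$. They disagree with probability at most $\tau$.

Take a prime $\ell>2^{r+1}$. Modulo $\ell$, the differences $2^s-2^{s'}$ with $s\ne s'$ are nonzero and distinct. As in Körner–Marton coding [3], the encoders in $\mathcal J$ apply one common linear map over $\mathbb F_\ell$ to their sequences $(2^{L_j(t)})_t$. At any rate above the largest entropy of a difference $2^{L_j}-2^{L_{j'}}$, the decoder recovers all these differences with vanishing error probability.

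This costs rate $o_\tau(1)$. At each letter, the decoder either learns that the labels agree or learns all of them.

In addition, use Berger–Tung coding with the channels (11) applied to $\tilde X_j$, with all $\sigma_j=\sigma$. If the labels agree, the decoder outputs $F(\Pi U)$. Otherwise, for each $j$ with $L_j\ge2$, it first replaces $U_j$ by the image under $\phi_j^{L_j}$ of its projection onto $O_j$.

In both cases the error is at most a constant, independent of $\tau$, times $|U-\tilde X|$. The mixture component of weight $1-\tau$ has agreeing labels and $\tilde X\sim q$. So, as $\sigma\to0$, the distortion is at most $\sigma^2(d+O(\tau)+o(1))$.

The density of $\tilde X$ is $(1-\tau)q$ plus $\tau$ times a fixed bounded, almost everywhere continuous density. By (12), the total rate is $\Lambda-\frac d2\log(2\pi e\sigma^2)+o_\tau(1)+o(1)$. Hence

$$R^*(D)\le\Lambda+\frac d2\log\frac d{2\pi eD}+o_\tau(1)+o(1).$$

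Comparing with (20) and letting $\tau\to0$ gives $\Gamma\ge\log r$. ∎

## Appendix D: Proof of Theorem 4

Apply the code of Appendix B to $F_w$, with the allocation (5) and with $\gamma\to0$ slowly. Then every $\sigma_j^2$ equals $(1+o(1))g(w)\rho(R_\Sigma)/d$. By (13) and (7), every pair (8) is attainable.

Now let $(\bar{\mathbf R},\bar{\mathbf D})$ be any attainable pair. Theorem 2(a), applied to $F_w$, gives for every $w$

$$w\cdot\bar{\mathbf D}\ge\min_{b\in\mathcal B}\sum_j\frac{d_j}dg_j(w)2^{-2(\bar R_j-b_j)/d_j}\ge g(w).\tag{21}$$

As in (4) and (5), the second inequality is tight only if $\bar{\mathbf R}$ has the form (8).

Let $w'$ maximize $g(w)-w\cdot\bar{\mathbf D}$ over the simplex. Differentiate toward vertex $i$, and use Euler's identity $w'\cdot\nabla g(w')=g(w')$. This gives

$$\partial_ig(w')-\bar D_i\le g(w')-w'\cdot\bar{\mathbf D}\le0.$$

So every attainable $\bar{\mathbf D}$ is bounded below by some attainable $\nabla g(w')$. If the pair is Pareto-optimal, then $\bar{\mathbf D}=\nabla g(w')$. Equality then holds throughout (21) at $w'$, and the pair has the form (8).

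For the converse, it suffices to show that $\nabla g(w')\le\nabla g(w)$ implies equality. Apply the arithmetic-geometric mean inequality to the eigenvalues of the matrices $G_{w'j}^{-1}G_{wj}$, jointly over streams and source values:

$$w\cdot\nabla g(w')=\frac{g(w')}d\sum_j\mathbb E\operatorname{tr}(G_{w'j}^{-1}G_{wj})\ge g(w)=w\cdot\nabla g(w).$$

The assumed inequality forces equality here. So all these eigenvalues equal one constant $\lambda$ almost surely, and $G_{wj}=\lambda G_{w'j}$ for every $j$. By (7), $\nabla g(w')=\nabla g(w)$. ∎

## Appendix E: Proof of Theorem 5

We work on an open box containing $\mathcal X$ on which $F_0$ and $\Psi$ are smooth.

**Lemma.** Let $\Xi\subset\mathbb R^u$ be open. For $\xi\in\Xi$, let $\ell_{\xi,0},\dots,\ell_{\xi,u}$ be linearly independent functionals. Suppose each is a finite combination of point values and first derivatives, with points and coefficients smooth in $\xi$. If $W\ge2u+2$, then for almost all weights there is no $\xi$ with $\ell_{\xi,s}F=0$ for all $s$.

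*Proof.* Write $\omega=(v,c)$ and $\psi_\omega=\psi(v\cdot\Psi+c)$.

No nonzero functional $\ell$ of this kind annihilates every $\psi_\omega$. If it did, differentiating at $v=0$ would give $\psi^{(|\beta|)}(c)\,\ell(\Psi^\beta)=0$ for every multi-index $\beta$ and every $c$. Since $\psi$ is not a polynomial, $\ell$ would annihilate all polynomials in $x$. Hermite interpolation would then give $\ell=0$.

Thus, for $\lambda\in\mathbb R^{u+1}\setminus\{0\}$, the function

$$H(\xi,\lambda,\omega)=\sum_s\lambda_s\ell_{\xi,s}\psi_\omega$$

is analytic and not identically zero in $\omega$. At each of its zeros, some derivative $\partial_\omega^\beta H$ vanishes while its gradient in $\omega$ does not.

It follows that the solutions of $H(\xi,\lambda,\omega_l)=0$, $l=1,\dots,W$, are covered by countably many smooth manifolds of codimension $W$. The pair $(\xi,\lambda)$ has dimension $2u+1<W$, so these manifolds project to a null set of $(\omega_l)_l$.

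Outside this null set, the matrix $(\ell_{\xi,s}\psi_{\omega_l})_{s,l}$ has rank $u+1$ for every $\xi$. The equations $\ell_{\xi,s}F=0$ then define a manifold of dimension $W-1$ in the variables $(\xi,\theta)$. Its projection to $\theta\in\mathbb R^W$ is null, and Fubini's theorem finishes the proof. ∎

**Rigidity.** Fix an $m$-grid $\mathbf x$ whose points are distinct within each stream. Suppose a separated grid $\mathbf y$ has the same table. Then all the functionals $f\mapsto f(x^{\mathbf a})-f(y^{\mathbf a})$ annihilate $F$.

View these functionals as the edges of a graph on the points involved. The graph has no loops, no isolated vertices, and at least $m^N$ vertices. A spanning forest therefore has at least $m^N/2>md$ edges, and the corresponding functionals are linearly independent.

Apply the lemma with $\xi=\mathbf y$ and $u=md$. Do so for each of the finitely many choices of $md+1$ indices, on the open set where those functionals are independent. For almost all weights, no such $\mathbf y$ exists. Fubini's theorem over $\mathbf x$ shows that $F$ is rigid for almost all weights.

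**Irredundancy.** For each $j$, fix $2d_j+1$ distinct values $y_s$ of the other streams. Apply the lemma with $u=2d_j\le md$ to two families of functionals:

- $f\mapsto f(x_j,y_s)-f(x_j',y_s)$, with $\xi=(x_j,x_j')$ and $x_j\ne x_j'$;
- $f\mapsto\frac{\partial f}{\partial x_j}(x_j,y_s)\,v$, with $\xi=(x_j,v)$ and $v\ne0$.

Each family is linearly independent because its members have disjoint supports. This gives both conditions of Definition 1 for almost all weights.

Adding components to a task preserves both rigidity and irredundancy. ∎

## References

[1] Y. Kang et al., "Neurosurgeon: Collaborative intelligence between the cloud and mobile edge," *Proc. ASPLOS*, 2017.

[2] S. Ranjbar Alvar and I. V. Bajić, "Pareto-optimal bit allocation for collaborative intelligence," *IEEE Trans. Image Process.*, vol. 30, 2021.

[3] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

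[4] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] A. Enttsel and V. Corlay, "Model-aware rate-distortion limits for task-oriented source coding," arXiv:2602.12866, 2026.

[6] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, Ph.D. thesis, Cornell University, 1978. For many encoders and general distortion measures, see A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] R. Zamir and T. Berger, "Multiterminal source coding with high resolution," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[8] T. Linder, R. Zamir and K. Zeger, "On source coding with side-information-dependent distortion measures," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

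[9] "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[10] V. Misra, V. K. Goyal and L. R. Varshney, "Distributed scalar quantization for computing: High-resolution analysis and extensions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] T. S. Han and K. Kobayashi, "A dichotomy of functions F(X,Y) of correlated sources (X,Y) from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[12] S. Kuzuoka and S. Watanabe, "A dichotomy of functions in distributed coding: An information spectral approach," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[15] T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," *Proc. NeurIPS*, 2023.

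[16] G. Elekes and L. Rónyai, "A combinatorial problem on polynomials and rational functions," *J. Combin. Theory Ser. A*, vol. 89, 2000.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[18] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[19] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.
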